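# The Matrix-Vector Complexity of Optimal Linear Query Processing under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(\epsilon,\delta)$-differential privacy, the most accurate Gaussian strategy for a batch of linear queries solves a convex program. Solving it takes dense linear algebra, whereas large workloads are often held implicitly, as routines that multiply a vector by the workload matrix or its transpose. One such product answers the batch without privacy. It has not been known how many are needed to answer it privately with near-optimal error.

This paper determines that number, and the whole trade-off between products and error. For an $m\times n$ workload, let $d=\min(m,n)$. Up to polylogarithmic factors, the best ratio to the optimal error achievable with $q$ products is $1+d/q^2$. We give a mechanism that comes within a factor $1+\eta$ of the optimal Gaussian strategy using $\tilde O(\sqrt d)$ products, for any fixed $\eta>0$. The matching lower bound holds for every private mechanism, including adaptive, nonlinear and data-dependent ones. Its proof also shows that approximating the nuclear norm within a factor $\alpha\in[2,\sqrt d]$ has matrix-vector complexity $\tilde\Theta(\sqrt d/\alpha)$.

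## 1 Introduction

Differential privacy [10] limits what a published statistic can reveal about one record. For a batch of linear queries, called the *workload*, the standard approach is the matrix mechanism [17]. It measures a different batch, the *strategy*, with noise, and derives the workload's answers from those measurements.

Yuan, Yang, Zhang and Hao [26] showed that under approximate differential privacy the best strategy is found by a convex program. Their solver, COA, takes time cubic in the domain size per iteration. They ask whether partial eigenvalue decompositions or randomization can bring the optimum within reach for large workloads.

At that scale the workload matrix $W$ is seldom written down. Range queries, marginals, unions of Kronecker products and sparse queries can all be evaluated quickly, and systems represent them by routines for $v\mapsto Wv$ and $u\mapsto W^Tu$ [27]. The natural cost of a general-purpose mechanism is then the number of calls to these routines. With $d=\min(m,n)$ calls one can recover $W$ and run COA. With a logarithmic number one can estimate the sensitivity and add independent noise, which may lose a factor of order $d$ in squared error.

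This paper settles what happens between these extremes.

- **An algorithm (Theorem 1).** For any $\theta\in(0,d]$, an error within $(1+\eta)(1+\theta)$ of the optimal strategy's is achieved with $\tilde O(\eta^{-3}\sqrt{d/\theta})$ products.
- **A lower bound for the nuclear norm (Theorem 2).** With $q$ adaptive products, the nuclear norm of a symmetric matrix cannot be approximated within a factor smaller than $\tilde\Omega(\sqrt d/q)$.
- **A lower bound for all private mechanisms (Theorem 3).** Any private mechanism that makes $q$ products loses a factor $\tilde\Omega(d/q^2)$ on some workload.

The lower bounds are the main contribution. We hide a perturbation inside a heavy-tailed random matrix, for which the likelihood of any adaptive interaction can be computed exactly. This computation shows that an algorithm's acceptance probability is almost a low-degree polynomial in the size of a random rank-one perturbation. Perturbations with matching moments are therefore indistinguishable, even when their nuclear norms are far apart.

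Section 2 gives background and reviews earlier work. Section 3 formulates the problem, Section 4 presents the algorithm, and Section 5 gives the lower bounds. Section 6 concludes. All proofs are in the Appendix, and Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $W$, $w_j$ | workload in $\mathbb R^{m\times n}$, and its $j$-th column |
| $d$, $q$ | $\min(m,n)$, and the number of products |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | Euclidean or operator norm, Frobenius norm, nuclear norm |
| $\lvert W\rvert$ | $(W^2)^{1/2}$, for symmetric $W$ |
| $\log$ | natural logarithm |
| $\tilde O,\tilde\Omega,\tilde\Theta$ | bounds up to polylogarithmic factors in $mn$ and the inverse accuracy parameters |

## 2 Background

### 2.1 Preliminaries

A database is a vector $x\in\mathbb N^n$ of counts. Two databases are neighbors if they differ by one in a single coordinate.

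**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$.

The error of $\mathcal M$ on $W$ is $\mathrm{err}(\mathcal M;W)=\sup_x\mathbb E\|\mathcal M(x)-Wx\|^2$.

Let $V_{\epsilon,\delta}$ be the least variance of Gaussian noise that makes a single count $(\epsilon,\delta)$-private. Call a covariance $\Sigma$ *feasible* if $w_jw_j^T\preceq\Sigma$ for all $j$. In that case, adding $\mathcal N(0,V_{\epsilon,\delta}\Sigma)$ to $Wx$ is $(\epsilon,\delta)$-private and has error $V_{\epsilon,\delta}\operatorname{tr}\Sigma$. Define
$$\mathrm{OPT}(W)=\min\{\operatorname{tr}\Sigma:\ \Sigma\text{ feasible}\}.$$
Under the substitution $\Sigma=WX^{-1}W^T$, this is the value $\inf\{\langle X^{-1},W^TW\rangle:\operatorname{diag}(X)\le\mathbf 1,\ X\succ0\}$ of the program in [26]. For fixed privacy parameters and large databases, it also gives the order of the least error of any mechanism [11, 23].

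### 2.2 Existing Solutions

**Dense solvers.** COA [26] applies Newton's method. Denisov et al. [7] use a fixed-point iteration on dual weights, whose global convergence was proved by Rush [24]. Both work with explicit matrices, which cost $d$ products to obtain.

**Structured solvers.** HDMM [20] searches restricted families of strategies and has no general optimality guarantee. Other methods exploit marginals and related structure [14, 25]. None of these addresses an arbitrary workload given by products.

**Nuclear norm estimation.** The nuclear norm is closely tied to the optimal error [18]. Deflation followed by polynomial approximation estimates it to constant accuracy with $\tilde O(\sqrt d)$ products [2, 21]. With access to the entries, Dereziński and Sidford [9] need only $\tilde O(\mathrm{nnz}(W)+d^2)$ time.

**Matrix-vector lower bounds.** Braverman et al. [3] handle adaptivity through the self-similarity of Wishart matrices. Chewi et al. [5] reduce adaptive algorithms to block Krylov methods. Building on this, Dereziński, Epperly and Meyer [8] prove a lower bound for general spectral sums, which excludes $q$ products only in dimension at least of order $q^6$. To our knowledge, no $\tilde\Omega(\sqrt d)$ bound was known for the nuclear norm, and no matrix-vector lower bound was known for private query processing.

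## 3 A Matrix-Free Problem Formulation

**Definition 2.** A *$q$-product mechanism* receives $x$ and makes at most $q$ requests for $Wv$ or $W^Tu$. The vectors may depend on $x$, on internal randomness and on earlier replies. The mechanism is $(\epsilon,\delta)$-private if Definition 1 holds for every $W$.

Arithmetic is exact, and the lower bounds place no limit on other computation.

Call $(\Sigma,X)$ a *pair* for a matrix $B$ if $\begin{pmatrix}\Sigma&B\\B^T&X\end{pmatrix}\succeq0$. The following standard facts connect pairs, the nuclear norm and the optimal error.

**Lemma 1.**

(i) If $(\Sigma,X)$ is a pair for $B$, then each column satisfies $b_jb_j^T\preceq X_{jj}\Sigma$, and $\|B\|_*^2\le\operatorname{tr}\Sigma\cdot\operatorname{tr}X$.

(ii) $\|W\operatorname{diag}(y)^{1/2}\|_*^2\le\mathrm{OPT}(W)$ for every probability vector $y$. Also $\|W\|_F^2/n\le\mathrm{OPT}(W)\le\|W\|_F^2$.

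(iii) If $W$ is symmetric, then $\mathrm{OPT}(W)\le\|W\|_*\max_j|W|_{jj}$.

A large nuclear norm forces a large error on every mechanism. Bounds of this kind are known [11, 18]. We need one that holds with constant probability, and obtain it from a reconstruction attack in the style of Dinur and Nissim [12].

**Lemma 2.** Let $W\in\mathbb R^{d\times d}$, let $\mathcal M$ be $(\epsilon,\delta)$-private, and put $\tau=(1-\delta)/(1+e^\epsilon)$. For $x$ uniform in $\{0,1\}^d$,
$$\Pr\Big[\|\mathcal M(x)-Wx\|^2\ge\frac{\tau^2\|W\|_*^2}{16d}\Big]\ge\frac\tau2 .$$

## 4 Matrix-Free Algorithm

The algorithm never forms a strategy. It only draws Gaussian samples from pairs for reweighted copies of $W$.

### 4.1 Sampling from a Near-Optimal Pair

The next lemma rests on the classical fact that conjugate gradients remove each outlying eigenvalue in one extra step [1].

**Lemma 3.** Let $B\in\mathbb R^{m\times n}$ be nonzero, $\eta,\beta\in(0,1)$ and $\theta\in(0,d]$. With probability at least $1-\beta$, a procedure making $\tilde O(\sqrt{d/\theta})$ products determines a pair $(\Sigma,X)$ of positive definite matrices for $B$ with
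$$\operatorname{tr}\Sigma\cdot\operatorname{tr}X\le(1+\theta)(1+\eta)^2\|B\|_*^2 .$$
After that, a sample within total variation distance $\beta$ of $\mathcal N(0,\Sigma)$ or of $\mathcal N(0,X)$ costs $\tilde O(\sqrt{d/\theta})$ products.

### 4.2 Reweighting the Columns

Algorithm 1 uses the weight update of [7], with sampled diagonals. It combines the noise from all rounds, so the weights need not converge. The telescoping analysis follows that of Cohen et al. [6] for the John ellipsoid.

**Algorithm 1**

1. Set $T=\lceil\log(2n)/\eta\rceil$ and $y^1=\mathbf 1/n$.
2. For $t=1,\dots,T$:
   - Apply Lemma 3 to $W\operatorname{diag}(y^t)^{1/2}$ to obtain $(\Sigma^t,X^t)$.
   - From $\tilde O(\eta^{-2})$ samples of $\mathcal N(0,X^t)$, compute $\hat X^t_j\in[X^t_{jj},(1+\eta)X^t_{jj}]$ for all $j$.
   - Set $s_t=\sum_j\hat X_j^t$ and $y^{t+1}=\hat X^t/s_t$.
   - Draw a fresh $z_t\sim\mathcal N(0,\Sigma^t)$.
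3. Set $z=\sqrt{n^{1/T}/T}\,\sum_t\sqrt{s_t}\,z_t$. Replace $z$ by $0$ if its norm exceeds a safety radius, specified in the proof.
4. Output $Wx+\sqrt{V_{\epsilon,\delta}}\,z$.

### 4.3 Theoretical Analysis

**Theorem 1 (Upper bound).** Let $\epsilon\in(0,1]$, $\delta,\beta,\eta\in(0,1)$ and $\theta\in(0,d]$. Algorithm 1, run with $\eta$ divided by an absolute constant, is $(\epsilon,\delta+\beta)$-private. It makes $\tilde O(\eta^{-3}\sqrt{d/\theta})$ products, and its error on every $W$ is at most
$$(1+\eta)(1+\theta)\,V_{\epsilon,\delta}\,\mathrm{OPT}(W).$$

Taking $\theta=\eta$ matches the accuracy of COA arbitrarily closely with $\tilde O(\sqrt d)$ products. Taking $\theta$ large gives the ratio $\tilde O(1+d/q^2)$ for any budget $q$ above a polylogarithmic threshold.

## 5 A Matching Lower Bound

### 5.1 The Cauchy Ensemble

All matrices queried in this section are symmetric and $d\times d$, so there is only one kind of product. Let $C$ be drawn from Hua's Cauchy ensemble [15], which has density proportional to $\det(I+C^2)^{-(d+1)/2}$. Its $k$-th largest singular value is roughly $d/k$.

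**Lemma 4.**

(i) Let $Q\in\mathbb R^{d\times k}$ have orthonormal columns, and put $Y=CQ$ and $A=Q^TY$. On the space where $A$ is symmetric, $Y$ has density
$$p_k(Y)\propto\det(I+A^2)^{k/2}\det(I+Y^TY)^{-(d+k+1)/2}.$$

(ii) For every $\Lambda>0$, $\Pr[\|C\|_*>\Lambda d\log d]\le O(1/\Lambda)+1/d$.

### 5.2 The Effect of a Rank-One Perturbation

Fix a deterministic algorithm that makes $q$ products. We may assume that $q$ is even and that the queries $v_1,\dots,v_q$ are orthonormal. Run it on $C+\lambda gg^T$, where $\lambda\in\mathbb R$ and $g\sim\mathcal N(0,I_d)$ is independent of $C$.

Collect the queries in $Q$ and the replies in $Y$. Put $A=Q^TY$, $a=Q^Tg$ and $Y_0=CQ$.

For the analysis we add a latent variable. Draw $K_0$ from the Wishart law with $d+q+1$ degrees of freedom and scale $(I+Y_0^TY_0)^{-1}$, and set
$$K=(K_0^{-1}+\lambda^2aa^T)^{-1}.$$
Let $P_\lambda$ be the joint law of $(Y,K)$. Its likelihood ratio has a closed form that does not involve $d$.

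**Lemma 5.** The ratio $dP_\lambda/dP_0$ equals
$$\Psi(\lambda)=\int_{\mathbb R^q}\big|1+z^T(\lambda^2K-\lambda(A+iI)^{-1})z\big|^q\;e^{-\frac12\|(I-\lambda AK)z\|^2-\frac12\lambda^2\|Kz\|^2}\,\frac{dz}{(2\pi)^{q/2}} .$$

Put $N=K^{1/2}AK^{1/2}$ and $\Delta=\operatorname{tr}K+\|N\|_F+|\operatorname{tr}N|$. The next two lemmas show that no algorithm can make $\Delta$ large, and that $\Delta$ controls the smoothness of $\Psi$.

**Lemma 6.** There are absolute constants $\kappa\ge1$ and $q_0$ such that $P_\lambda(\Delta>\kappa q^2)\le2e^{-q/4}$ whenever $q_0\le q\le\sqrt d$ and $|\lambda|\le d^{-2}$.

**Lemma 7.** Let $\lambda^*=1/(16\kappa q^2)$. If $\Delta\le\kappa q^2$, then $\Psi$ extends holomorphically to the complex disc $|\lambda|\le\lambda^*$, and $|\Psi|\le2$ there.

Together they give the key lemma.

**Lemma 8.** Let $d$ be sufficiently large, $60\log^2d\le q\le\sqrt d$, and $t=\lceil3\log_2d\rceil$. For every randomized algorithm making $q$ products, there is a polynomial $f$ of degree at most $t$ such that
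$$\big|\Pr[\text{accept }C+\lambda gg^T]-f(\lambda)\big|\le8/d^3\qquad\text{for all real }|\lambda|\le\lambda^*/4 .$$

### 5.3 The Hard Workloads

We now use moment matching, as in lower bounds for estimating the $L_1$ norm [4, 16].

**Lemma 9.** For $0<\xi\le1/(2t)$, there are laws $\mu_0,\mu_1$ on $[-1,1]$ that agree on all moments up to order $t$ and satisfy $\mathbb E_{\mu_0}|\omega|\le4\xi^2t^2$ and $\mu_1(|\omega|\ge\xi)\ge1/2$.

Put $\bar\lambda=\lambda^*/4$ and $\xi=(d\bar\lambda t)^{-1/2}$. For $b\in\{0,1\}$, define
$$W_b=C+\bar\lambda\sum_{j=1}^{\lfloor d/4\rfloor}\omega_j\,g_jg_j^T,\qquad\omega_j\sim\mu_b,\quad g_j\sim\mathcal N(0,I_d),$$
with all variables independent.

**Lemma 10.** There is an absolute $c_0>0$ such that for every $\gamma>0$ there are $\Lambda$ and $\rho_0$ with the following property. Suppose $q\ge60\log^2d$ and $\rho:=\sqrt d/(q\log^{3/2}d)\ge\rho_0$. Then:

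(i) The acceptance probabilities of any $q$-product algorithm on $W_0$ and on $W_1$ differ by at most $4/d^2$.

(ii) $\|W_0\|_*\le\Lambda d\log d$ with probability at least $1-\gamma$.

(iii) $\|W_1\|_*\ge c_0\,\rho\,d\log d$ with probability at least $1-\gamma$.

### 5.4 Theoretical Analysis

**Theorem 2 (Nuclear norm).** Let $d\ge2$. Suppose that an algorithm makes $q$ products and, for every symmetric $W\in\mathbb R^{d\times d}$, outputs a number in $[\|W\|_*,\alpha\|W\|_*]$ with probability at least $2/3$. Then
$$\alpha=\Omega\Big(\frac{\sqrt d}{(q+\log^2d)\log^{3/2}d}\Big).$$
Conversely, for $2\le\alpha\le\sqrt d$, a total of $\tilde O(\sqrt d/\alpha)$ products suffices for every matrix.

The upper bound is essentially the method of [2, 21]. Combined with [9], the lower bound shows that on dense matrices, using only products is slower by a factor $\tilde\Omega(\sqrt d)$ than reading the entries.

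**Theorem 3 (Lower bound for all mechanisms).** For every $\epsilon>0$ and $\delta\in[0,1)$ there is $c>0$ such that the following holds for all $m,n\ge2$ and all $q$. Every $(\epsilon,\delta)$-private $q$-product mechanism has a nonzero workload $W\in\mathbb R^{m\times n}$ and a database $x\in\{0,1\}^n$ with
$$\Pr\Big[\|\mathcal M(x)-Wx\|^2\ge c\Big(1+\frac{d}{(q+\log^2d)^2\log^4d}\Big)\mathrm{OPT}(W)\Big]\ge c .$$

The same bound, with $c^2$ in place of $c$, follows for $\mathrm{err}(\mathcal M;W)$. So for fixed privacy parameters with $\delta>0$, the trade-off in Theorem 1 is optimal up to polylogarithmic factors, for every shape of workload.

## 6 Conclusions and Future Work

For a workload given by products, the optimal error can be approached with $\tilde\Theta(\sqrt d)$ of them. With $q$ products, the best possible ratio is $\tilde\Theta(1+d/q^2)$. Gaussian noise that is independent of the data attains this trade-off.

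Three questions remain. (i) The logarithmic factors and the dependence on $\eta$ are not tight. (ii) Our count of products assumes exact arithmetic, and we have not studied floating-point behavior. (iii) The trade-off may change when products must be issued in a few parallel rounds.

## Appendix

We use Gaussian and chi-square concentration freely. We also use the following fact [13]: the singular values of a standard Gaussian $\nu\times k$ matrix, $\nu\ge k$, lie in $\sqrt\nu\pm(\sqrt k+u)$ with probability at least $1-2e^{-u^2/2}$.

### A Technical Proofs

**Proof of Lemma 1.** (i) The first claim follows from the principal submatrix formed by $\Sigma$, $b_j$ and $X_{jj}$. For the second, write $B=\Sigma^{1/2}\Gamma X^{1/2}$ with $\|\Gamma\|\le1$, and use $\|UV\|_*\le\|U\|_F\|V\|_F$.

(ii) If $\Sigma$ is feasible, then $W=\Sigma^{1/2}L$, where the columns of $L$ have norm at most 1. Since $\|L\operatorname{diag}(y)^{1/2}\|_F\le1$, the same inequality gives the first claim. The others follow by taking $y$ uniform and by taking $\Sigma=WW^T$.

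(iii) Apply (i) to the pair $(|W|,|W|)$. ∎

**Proof of Lemma 2.** Assume $W\ne0$. Choose an orthogonal $O$ with $\Pi=OW\succeq0$, so that $\operatorname{tr}\Pi=\|W\|_*$. Let $z=\mathcal M(x)-Wx$. Given the output and all $x_i$ with $i\ne j$, one can compute
$$(O\mathcal M(x))_j-\sum_{i\ne j}\Pi_{ji}x_i=\Pi_{jj}x_j+(Oz)_j .$$
Guess $x_j=1$ if this exceeds $\Pi_{jj}/2$.

The two conditional error probabilities satisfy $1-p_1\le e^\epsilon p_0+\delta$ and $1-p_0\le e^\epsilon p_1+\delta$. So the guess is wrong with probability at least $\tau$. A wrong guess requires $|(Oz)_j|\ge\Pi_{jj}/2$, and therefore
$$\sum_j\Pi_{jj}\mathbf 1[\text{guess }j\text{ is wrong}]\le\min(\|W\|_*,\,2\sqrt d\|z\|).$$
Taking expectations gives $\tau\le\mathbb E\min(1,2\sqrt d\|z\|/\|W\|_*)$. The right side is at most $\tau/2+\Pr[\|z\|\ge\tau\|W\|_*/(4\sqrt d)]$. ∎

**Proof of Lemma 3.** Transposing $B$ swaps $\Sigma$ and $X$, so assume $m=d$. Let $S=BB^T$, and let $\sigma_i$ be the singular values of $B$. For $\mu>0$, put $H=(S+\mu^2I)^{1/2}$ and $\zeta=\eta\mu/(m+n)$, and define
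$$\Sigma=H+\zeta I,\qquad X=B^TH^{-1}B+\zeta I,\qquad\varphi(\mu)=\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\mu^2}} .$$
By the Schur complement, $(\Sigma,X)$ is a pair. Moreover $\varphi\le\|B\|_*$, $\operatorname{tr}\Sigma\le\varphi+d\mu+\eta\mu$, and $\varphi\le\operatorname{tr}X\le\varphi+\eta\mu$. So the trace bound holds whenever $\varphi(\mu)\ge d\mu/\theta$, since then also $\varphi\ge\mu$.

*Sampling.* Let $D=16d/\theta$ and suppose $\varphi(\mu)\le D\mu$. Each $\sigma_i\ge\mu$ contributes at least $\sigma_i/\sqrt2$ to $\varphi$. Hence $\|B\|\le2D\mu$, and at most $\sqrt{2D}$ singular values exceed $\mu\sqrt D$.

For any $\nu\ge\mu^2$, the remaining eigenvalues of $S+\nu I$ lie in $[\nu,(1+D)\nu]$ and are below the outliers. Take the Chebyshev residual polynomial for this interval. Multiply it by $1-x/(\sigma_i^2+\nu)$ for each outlier. These factors vanish at the outliers and lie in $[0,1]$ at the remaining eigenvalues. Thus $\ell=O(\sqrt D\log(2/\xi))$ steps of conjugate gradients compute $(S+\nu I)^{-1}g$ with error at most $\xi\|g\|/\nu$.

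Let $U$ be an orthonormal basis of the Krylov space of $S$ and $g$ of order $\ell$. It costs $O(\ell)$ products and serves all $\nu$, because the conjugate gradient iterate is $U(U^TSU+\nu I)^{-1}U^Tg$. For $0<r<1$ we have $x^{-r}=\frac{\sin\pi r}\pi\int_0^\infty u^{-r}(x+u)^{-1}du$. Integrating the error bound shows that $U(U^TSU+\mu^2I)^{-r}U^Tg$ is within $\xi\mu^{-2r}\|g\|$ of $(S+\mu^2I)^{-r}g$.

Take $r=3/4$ and $r=1/4$. This yields $H^{1/2}g=(S+\mu^2I)(S+\mu^2I)^{-3/4}g$ and $B^TH^{-1/2}g$, each with error at most $5D^2\xi\sqrt\mu\|g\|$. Now let $g$ be standard Gaussian and add independent $\mathcal N(0,\zeta I)$ noise. The result is within total variation distance $5D^2\xi\sqrt{d\mu/\zeta}$ of the desired law. An inverse polynomial $\xi$ makes this as small as needed.

*Choosing $\mu$.* Start from a sampled estimate $\mu\in[\|B\|_F,2\|B\|_F]$, for which $\varphi(\mu)\le\mu$. From logarithmically many samples, compute $\hat\varphi\in[\operatorname{tr}X,2\operatorname{tr}X]$.

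If $\hat\varphi\ge4d\mu/\theta$, stop; then $\varphi(\mu)\ge d\mu/\theta$. Otherwise halve $\mu$ and repeat. In that case $\varphi(\mu/2)\le2\varphi(\mu)\le D\mu/2$, so sampling remains possible.

Since $\varphi(\mu)\ge\|B\|_F/\sqrt2$ for $\mu\le\|B\|_F$, there are $O(\log(2d/\theta))$ trials. We cap the number of trials at this bound and apply a union bound. ∎

**Proof of Theorem 1.** Assume $W\ne0$; the zero workload is detected by one random product. Run all subroutines with a failure parameter so small that, except with probability $\beta'$, every estimate is correct and every sample coincides with an exact Gaussian sample under a coupling. We choose $\beta'$ below.

Suppose the estimates are correct. Lemma 1(i) gives
$$w_jw_j^T\preceq\frac{\hat X_j^t}{y_j^t}\Sigma^t=\frac{y_j^{t+1}}{y_j^t}\,s_t\Sigma^t .$$
With exact samples $z_t$, the covariance of $z$ is $\Sigma=\frac{n^{1/T}}T\sum_ts_t\Sigma^t$. By the inequality of arithmetic and geometric means,
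$$\Sigma\succeq\frac{n^{1/T}}T\sum_t\frac{y_j^t}{y_j^{t+1}}\,w_jw_j^T\succeq\Big(\frac{n\,y_j^1}{y_j^{T+1}}\Big)^{1/T}w_jw_j^T\succeq w_jw_j^T .$$
So $\Sigma$ is feasible. Lemmas 3 and 1(ii) give $\operatorname{tr}\Sigma\le e^\eta(1+\eta)^3(1+\theta)\mathrm{OPT}(W)$.

For the safety radius, let $\hat F^2$ be twice the average of $\|Wg\|^2$ over $O(\log(2/\beta'))$ Gaussian vectors. Then $\mathbb E\hat F^4=O(\|W\|_F^4)$, and $\hat F\ge\|W\|_F$ except with probability $\beta'$. Take the squared radius to be a large constant times $(1+\theta)\log(2/\beta')\hat F^2$. Since $\mathrm{OPT}(W)\le\|W\|_F^2$, the radius is exceeded with probability $O(\beta')$.

The noise $z$ does not depend on $x$. It is within total variation distance $O(\beta')$ of a mixture of Gaussians with feasible covariances. Hence the mechanism is $(\epsilon,\delta+O(\beta'))$-private.

By Cauchy–Schwarz and Lemma 1(ii), the exceptional events add at most $O\big((1+\theta)\log(2/\beta')\sqrt{\beta'}\,n\big)\mathrm{OPT}(W)$ to $\mathbb E\|z\|^2$. Choosing $\beta'$ polynomially small in $\beta\eta/n$ gives the stated privacy and error. The algorithm draws $\tilde O(\eta^{-3})$ samples in all, which gives the count of products. ∎

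### B Lower Bound Analysis

**Proof of Lemma 4.** (i) By orthogonal invariance, let $Q$ consist of the first $k$ coordinate vectors. Write $C=\begin{pmatrix}A&Z^T\\Z&D\end{pmatrix}$ and $M=I+A^2$. Since $(A+iI)^{-1}=(A-iI)M^{-1}$, the Schur complement gives
$$\det(I+C^2)=|\det(C+iI)|^2=\det M\cdot|\det(D'+iR)|^2,$$
where $D'=D-ZAM^{-1}Z^T$ and $R=I+ZM^{-1}Z^T$.

Integrate out $D$ by substituting $D'=R^{1/2}D''R^{1/2}$, whose Jacobian is $\det R^{(d-k+1)/2}$. What remains is proportional to $\det M^{-(d+1)/2}\det R^{-(d+k+1)/2}$. Finally, $\det R=\det(I+Y^TY)/\det M$.

(ii) Write the eigenvalues as $\tan\phi_j$. By Weyl's integration formula, the angles have density proportional to $\prod_{j<l}|\sin(\phi_j-\phi_l)|$ on $(\mathbb R/\pi\mathbb Z)^d$. This density is invariant under a common shift, so a uniformly chosen eigenvalue is standard Cauchy.

With probability at least $1-1/d$, no eigenvalue exceeds $d^2$ in absolute value. The absolute values below that level have expected sum $O(d\log d)$. Apply Markov's inequality. ∎

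**A remark on adaptivity.** Each query $v_k$ is a function of the earlier replies. By induction on $k$, the conditional law of $C$ given the first $k-1$ replies is its density restricted to the consistent affine subspace. So the next reply has conditional density $p_k/p_{k-1}$, with respect to Lebesgue measure on its component orthogonal to $v_1,\dots,v_{k-1}$. The whole transcript therefore has density $p_q(Y)$, evaluated at the realized $Q$.

For fixed $g$, an algorithm run on $C+\lambda gg^T$ is an adaptive algorithm run on $C$. Its transcript has density $p_q(Y-\lambda ga^T)$ with respect to the same measure.

**Proof of Lemma 5.** Let $Z$ be the part of $Y$ orthogonal to $Q$, as a $(d-q)\times q$ matrix. By Lemma 4, the $P_0$-density of $(Y,K)$ is proportional to
$$\det(I+A^2)^{q/2}\det K^{d/2}\,e^{-\frac12\operatorname{tr}K(I+A^2+Z^TZ)}.$$
Change variables to $\Omega=K^{-1}$, using $dK=\det\Omega^{-(q+1)}d\Omega$. The density becomes $\pi(A,\Omega)\,\mathcal N(Z;\Omega)$. Here $\mathcal N(Z;\Omega)$ is the density of independent $\mathcal N(0,\Omega)$ rows, and
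$$\pi(A,\Omega)\propto\det(I+A^2)^{q/2}\det\Omega^{-(3q+2)/2}\,e^{-\frac12\operatorname{tr}(I+A^2)\Omega^{-1}}\qquad(\Omega\succ0).$$

Fix the transcript, and hence $Q$, and split $g$ into $a$ and its remaining part $b$. Put $A'=A-\lambda aa^T$ and $\Omega'=\Omega-\lambda^2aa^T$. Given $g$, the $P_\lambda$-density is $\pi(A',\Omega')\,\mathcal N(Z-\lambda ba^T;\Omega')$. Averaging over $b$ turns the last factor into $\mathcal N(Z;\Omega)$. Hence
$$\frac{dP_\lambda}{dP_0}=\int\frac{\pi(A',\Omega')}{\pi(A,\Omega)}\,e^{-\|a\|^2/2}\frac{da}{(2\pi)^{q/2}} .$$

Let $s=\lambda^2a^TKa$. The integrand vanishes unless $s<1$. In that case
$$\frac{\det(I+A'^2)}{\det(I+A^2)}=|1-\lambda a^T(A+iI)^{-1}a|^2,\qquad\frac{\det\Omega'}{\det\Omega}=1-s,\qquad\Omega'^{-1}=K+\frac{\lambda^2Kaa^TK}{1-s}.$$
Put $y=\lambda AKa$, so that $\lambda A'Ka=y-sa$. Then
$$\begin{aligned}&\operatorname{tr}(I+A'^2)\Omega'^{-1}-\operatorname{tr}(I+A^2)K+\|a\|^2\\&\quad=-2\langle a,y\rangle+(1+s)\|a\|^2+\frac{\|y-sa\|^2+\lambda^2\|Ka\|^2}{1-s}=\frac{\|a-y\|^2+\lambda^2\|Ka\|^2}{1-s}.\end{aligned}$$

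Substitute $a=z/\sqrt{1+u}$, where $u=\lambda^2z^TKz$. This maps $\mathbb R^q$ bijectively onto $\{s<1\}$. It gives $1-s=(1+u)^{-1}$ and $da=(1+u)^{-q/2-1}dz$. The powers of $1+u$ combine to $(1+u)^q$. Moving this factor inside the absolute value gives $\Psi(\lambda)$. ∎

**Proof of Lemma 6.** *The case $\lambda=0$.* Let $y_k=Cv_k$. Apply Gram–Schmidt to the vectors $(v_k;y_k)\in\mathbb R^{2d}$, obtaining orthonormal vectors $(f_k;h_k)$. In matrix form, $F=QR$ and $H=YR$, with $R$ upper triangular and $RR^T=(I+Y^TY)^{-1}$.

Condition on the first $k-1$ replies and on $v_k^Ty_k$. This fixes the leading $k\times k$ block of $A$. Let $r$ be the component of $(v_k;y_k)$ orthogonal to the earlier pairs. It is an injective affine function of the $d-k$ free coordinates of $y_k$. So it ranges over $r_0+E$, where $E$ is a subspace of dimension $d-k$ and $r_0\perp E$. We have $r_0\ne0$, because the upper half of $r$ has inner product 1 with $v_k$.

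The Gram determinant of the first $k$ pairs is proportional to $\|r\|^2$. By Lemma 4, $r$ has density proportional to $\|r\|^{-(d+k+1)}$. This is a multivariate $t$ law with $2k+1$ degrees of freedom. Hence
$$(f_k;h_k)=\frac{\chi\,r_0/\|r_0\|+\gamma}{\sqrt{\chi^2+\|\gamma\|^2}},$$
where $\gamma$ is standard Gaussian in $E$ and $\chi^2$ is an independent chi-square variable with $2k+1$ degrees of freedom.

Let $\tilde h_k$ be the projection of $h_k$ on $\operatorname{span}(v_1,\dots,v_k)$. The vector $f_k$ already lies in this span. So $(f_k;\tilde h_k)$ is the projection of $(f_k;h_k)$ on a $2k$-dimensional subspace that is fixed by the conditioning.

The variable $\chi$ and the norm of the projection of $\gamma$ are each $O(\sqrt q)$, except with probability $e^{-q/2}$. Also $\|\gamma\|\ge\sqrt d/2$, except with probability $e^{-\Omega(d)}$. With these exceptions, for all $k$,
$$\|f_k\|^2+\|\tilde h_k\|^2=O(q/d).$$

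The matrix $N'=R^TAR=F^TH$ is symmetric, and $N'_{jk}=\langle f_j,\tilde h_k\rangle$ for $j\le k$. By Cauchy–Schwarz, $\|F\|_F^2$, $\|N'\|_F$ and $|\operatorname{tr}N'|$ are all $O(q^2/d)$.

Now write $K=RSR^T$, where $S$ is an independent standard Wishart matrix with $\nu=d+q+1$ degrees of freedom. Except with probability $2e^{-q/2}$, we have $\|S-\nu I\|=O(\sqrt{dq})$. The matrix $N$ has the same eigenvalues as $S^{1/2}N'S^{1/2}$. Therefore
$$\operatorname{tr}K\le\|S\|\|F\|_F^2,\qquad\|N\|_F\le\|S\|\|N'\|_F,\qquad|\operatorname{tr}N|\le\nu|\operatorname{tr}N'|+\sqrt q\,\|S-\nu I\|\|N'\|_F .$$
All three are $O(q^2)$, since $q\le\sqrt d$. For suitable $\kappa$ and $q_0$, this proves $P_0(\Delta>\kappa q^2/2)\le e^{-q/4}$.

*The case $|\lambda|\le d^{-2}$.* Fix $g$ and apply the first case to the induced algorithm on $C$. Let $A_0=Q^TY_0$, and define $N_0,\Delta_0$ from $A_0,K_0$. Except with probability $2e^{-q/4}$, we have $\Delta_0\le\kappa q^2/2$ and $\|a\|^2\le\|g\|^2\le2d$.

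Put $U=K^{1/2}K_0^{-1/2}$. Then $I-U^TU$ is positive semidefinite, with trace at most $\lambda^2a^TK_0a$. Also $K\preceq K_0$ and
$$N=UN_0U^T+\lambda K^{1/2}aa^TK^{1/2}.$$
Since $a^TK_0a\le2d\Delta_0$, we obtain
$$\Delta\le\Delta_0+2\lambda^2d\Delta_0^2+4|\lambda|d\Delta_0\le2\Delta_0$$
for large $d$. ∎

**Proof of Lemma 7.** On the disc, $|\lambda|\Delta\le1/16$ and $|\lambda|q^2\le1/16$. Define the symmetric matrix
$$J=K^{1/2}(I-\lambda N)^{-1}K^{1/2}=K(I-\lambda AK)^{-1}.$$
It is holomorphic in $\lambda$, and $\|J\|\le\|J\|_F\le2\operatorname{tr}K\le2\Delta$.

For real $\lambda$, substitute $w=(I-\lambda AK)z$ in Lemma 5. Then $Kz=Jw$ and $z=(I+\lambda AJ)w$. Let $G_\pm=(A\pm iI)^{-1}$, so that $AG_\pm A=A\mp iG_\pm A$. Expanding $z^T(\lambda^2K-\lambda G_\pm)z$, the two terms $\lambda^3JAJ$ cancel. What remains is $w^T\Theta_\pm w$, where
$$\Theta_\pm=-\lambda G_\pm+\lambda^2(J-JAG_\pm-G_\pm AJ)\pm i\lambda^3JG_\pm AJ .$$
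Thus, with $w\sim\mathcal N(0,I_q)$,
$$\Psi(\lambda)=\det(I-\lambda N)^{-1}\,\mathbb E\Big[(1+w^T\Theta_+w)^{q/2}(1+w^T\Theta_-w)^{q/2}e^{-\lambda^2w^TJ^2w/2}\Big].$$

Since $q$ is even, the integrand is holomorphic in $\lambda$. We have $\|G_\pm\|\le1$, $\|AG_\pm\|\le1$ and $|\lambda|\|J\|\le1/8$. So $\|\Theta_\pm\|\le2|\lambda|$ on the complex disc.

The integrand is therefore bounded in modulus by $e^{w^TLw}$, where $L=2|\lambda|qI+\frac12|\lambda|^2\operatorname{Re}(J^*J)$. This matrix is positive semidefinite, with $\operatorname{tr}L\le1/8+1/128<1/7$. Domination by $e^{\|w\|^2/7}$ makes the expectation holomorphic. Its modulus is at most $\det(I-2L)^{-1/2}\le(5/7)^{-1/2}$.

Finally,
$$|\det(I-\lambda N)|^{-1}\le\exp\big(|\lambda||\operatorname{tr}N|+|\lambda|^2\|N\|_F^2\big)\le e^{17/256}.$$
The product of the two bounds is less than 2. ∎

**Proof of Lemma 8.** By averaging the polynomials, it suffices to treat a deterministic algorithm. Let $\mathcal G=\{\Delta\le\kappa q^2\}$. For an event $\mathcal A$, Lemmas 5 and 7 show that
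$$P_\lambda(\mathcal A\cap\mathcal G)=\mathbb E_{P_0}[\Psi(\lambda)\mathbf 1_{\mathcal A\cap\mathcal G}]$$
extends holomorphically to $|\lambda|\le\lambda^*$, with modulus at most 2. Let $f_{\mathcal A}$ be its Taylor polynomial of degree $t$. Cauchy's estimates give
$$|P_\lambda(\mathcal A\cap\mathcal G)-f_{\mathcal A}(\lambda)|\le4(|\lambda|/\lambda^*)^{t+1}\qquad(|\lambda|\le\lambda^*/2).\tag{1}$$

It remains to bound $P_\lambda(\mathcal G^c)$ on the whole interval, since Lemma 6 covers only $|\lambda|\le\lambda_1:=d^{-2}$. Let $f_1$ be the polynomial for the sure event. On $[-\lambda_1,\lambda_1]$, Lemma 6 and (1) give
$$|1-f_1|\le2e^{-q/4}+4(\lambda_1/\lambda^*)^{t+1}.$$

By Chebyshev's extremal inequality, a polynomial of degree $t$ bounded by 1 on $[-1,1]$ is at most $(2|x|)^t$ in modulus for real $|x|\ge1$. So for $|\lambda|\le\lambda^*/4$,
$$|1-f_1(\lambda)|\le\Big(\frac{\lambda^*}{2\lambda_1}\Big)^t\Big(2e^{-q/4}+4\Big(\frac{\lambda_1}{\lambda^*}\Big)^{t+1}\Big)\le2d^{2t}e^{-q/4}+4\cdot2^{-t}\le6\cdot2^{-t}.$$
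The last step uses $q\ge12t\log d$, which holds for large $d$.

By (1), $P_\lambda(\mathcal G^c)\le7\cdot2^{-t}$. Taking $\mathcal A$ to be acceptance gives $|P_\lambda(\mathcal A)-f_{\mathcal A}(\lambda)|\le8\cdot2^{-t}\le8/d^3$. ∎

**Proof of Lemma 9.** Let $u_k=(k/t)^2$ for $k=0,\dots,t$. Let $\ell_k$ be the value at $\xi^2$ of the $k$-th Lagrange basis polynomial for these nodes. Since $\xi^2<u_1$, we have $\ell_0>0$. For $k\ge1$,
$$|\ell_k|\le\frac{\xi^2}{u_k}\prod_{\substack{1\le j\le t\\ j\ne k}}\frac{j^2}{|j^2-k^2|}=\frac{\xi^2}{u_k}\cdot\frac{2(t!)^2}{(t-k)!(t+k)!}\le\frac{2\xi^2t^2}{k^2}.$$
Hence $\sum_{k\ge1}|\ell_k|\le4\xi^2t^2\le1$.

By interpolation, the measures $\sum_k\ell_k^+\delta_{u_k}$ and $\delta_{\xi^2}+\sum_k\ell_k^-\delta_{u_k}$ agree on polynomials of degree at most $t$. Their common mass lies in $[1,2]$. Normalize them. Let $\mu_0$ and $\mu_1$ be the respective laws of $\pm\sqrt u$, with a uniform random sign. ∎

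**Proof of Lemma 10.** A large $\rho_0$ ensures that $d$ is large, that $q\le\sqrt d$, and that $\xi\le1/(2t)$.

(i) Change the law of the $\omega_j$ from $\mu_0$ to $\mu_1$, one index at a time. In each step, the algorithm can generate all other rank-one terms itself. So Lemma 8 applies with $\lambda=\bar\lambda\omega_j$. The polynomial has the same mean under both laws, and the step changes the acceptance probability by at most $16/d^3$. There are at most $d/4$ steps.

(ii) The perturbation has expected nuclear norm at most $\bar\lambda\cdot(d/4)\cdot d\cdot4\xi^2t^2=dt$. Apply Markov's inequality and Lemma 4(ii).

(iii) Write the perturbation as $\bar\lambda\Gamma\operatorname{diag}(\omega)\Gamma^T$, where $\Gamma$ has columns $g_j$. Except with probability $e^{-\Omega(d)}$, the least singular value of $\Gamma$ is at least $\sqrt d/4$, and at least a quarter of the $\omega_j$ satisfy $|\omega_j|\ge\xi$. The nuclear norm of the perturbation is then at least
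$$\bar\lambda\,\frac d{16}\sum_j|\omega_j|=\Omega(\bar\lambda d^2\xi)=\Omega\big(d\sqrt{d\bar\lambda/t}\big)=\Omega(\rho\,d\log d).$$
By Lemma 4(ii), adding $C$ removes at most half of this, except with probability $\gamma/2$, once $\rho_0$ is large. ∎

**Proof of Theorem 2.** Increase $q$ to an even number that is at least $60\log^2d$, and apply Lemma 10 with $\gamma=1/20$. If $\rho<\rho_0$, the claim follows from $\alpha\ge1$.

Otherwise, suppose $\alpha<c_0\rho/\Lambda$. Accept when the estimate is at least $c_0\rho d\log d$. This test accepts $W_1$ with probability at least $2/3-1/20$, and $W_0$ with probability at most $1/3+1/20$. That contradicts Lemma 10(i).

For the converse, apply Lemma 3 with $\theta=\alpha^2/4$ and $\eta=0.1$. By sampling, overestimate each trace by a factor of at most $1.1$. Output the square root of their product. Lemmas 1(i) and 3 give the guarantee. ∎

**Proof of Theorem 3.** Padding with zero rows and columns leaves $\mathrm{OPT}$ unchanged, so assume $m=n=d$. For $W=I$ we have $\mathrm{OPT}=d$, and Lemma 2 gives a ratio of $\tau^2/16$ with probability $\tau/2$. This proves the theorem whenever $d/((q+\log^2d)^2\log^4d)$ is at most any given constant.

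Otherwise, let $q'$ be the least even number that is at least $\max(q+1,60\log^2d)$. Apply Lemma 10 with $q'$ products and $\gamma=\tau/16$. We may assume that $\rho\ge\rho_0$ and that $d$ is large.

Consider the following test. It draws $x$ uniformly from $\{0,1\}^d$, runs $\mathcal M$, and computes $Wx$ with one more product. It accepts if
$$\|\mathcal M(x)-Wx\|^2\ge\mathcal E:=\tau^2c_0^2\rho^2\,d\log^2d/16 .$$
By Lemmas 2 and 10(iii), the test accepts $W_1$ with probability at least $\tau/2-\gamma$. By Lemma 10(i), it accepts $W_0$ with probability at least $\tau/2-\gamma-4/d^2$.

The law of $W_0$ is orthogonally invariant, so its eigenvectors may be taken to be uniform on the sphere. Except with probability $1/d$, all their squared entries are $O(\log d/d)$. In that case $\max_j|W_0|_{jj}=O(\|W_0\|_*\log d/d)$. Lemmas 1(iii) and 10(ii) then give
$$\mathrm{OPT}(W_0)=O(\Lambda^2d\log^3d),$$
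except with probability $\gamma+1/d$.

With probability at least $\tau/4$, this bound holds and the test accepts. By averaging, some fixed $W\ne0$ and $x$ satisfy the bound and are accepted with probability at least $\tau/4$. For them,
$$\frac{\mathcal E}{\mathrm{OPT}(W)}=\Omega\Big(\frac{\rho^2}{\log d}\Big)=\Omega\Big(\frac d{(q+\log^2d)^2\log^4d}\Big),$$
with constants that depend only on $\tau$. ∎
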